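\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{hypo}{Hypotheses}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\xs}{x^\star_\gamma}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf Proof (#1)}\par\noindent\ignorespaces}{\hfill$\Box$\par\medskip}

\title{The Price of Stabilizing Partially Known\\ Concave Cooperative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mailleret, Gouz\'e and Bernard stabilized a class of positive systems $\dot x=uf(x)+c\psi(x)$, where $f$ is cooperative with a decreasing Jacobian and $\psi$ is unknown but measured, by the feedback $u=\gamma\psi(x)$ with $\gamma$ above a threshold $\beta_m$. We ask how much is lost when an oscillation is replaced by the stabilized equilibrium. Under their hypotheses, consider any trajectory whose cumulated input and output diverge with limiting ratio $\gamma>\beta_m$. If $\gamma\geq e\beta_m$, we prove that its input-weighted mean state is at most $e/(e-1)$ times the equilibrium, in every component. Over all dimensions this constant is optimal, even for attracting open loop limit cycles. As $\gamma$ decreases to $\beta_m$, the optimal constant grows like $\sqrt{\beta_m/(\gamma-\beta_m)}$, and we determine it within a factor two. Finally, when the entries of $c$ have one sign, three is the smallest dimension in which a bounded trajectory can do better than the equilibrium.
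\end{abstract}

\noindent{\bf Key-words:} Positive systems, Cooperative systems, Periodic operation, Gain of entrainment, Correlation gap.

\section{Introduction}

A reactor or a metabolic pathway is often judged by what it delivers on average. In a nonlinear process an oscillation may deliver more than a steady state, so that a stabilizing controller may have a cost. Mailleret, Gouz\'e and Bernard \cite{MGB} introduced a class of partially known positive systems whose open loop behaviors include limit cycles and chaos. They proved that an input proportional to the measured output replaces all these behaviors by one equilibrium.

Here we compare that equilibrium with the behaviors it replaces, at equal long-run ratio of input to output. The known part of these systems is called concave, which suggests that by Jensen's inequality the equilibrium always wins. But concavity in \cite{MGB}, as in \cite{Smith}, means that the Jacobian decreases entry by entry. This gives concavity only along positive directions, and variables oscillating out of phase escape Jensen's inequality. We show that oscillations can indeed win, and that their advantage has a bound independent of the dimension, of the interconnections and of the unknown part. When the feedback gain is at least $e$ times its threshold, the equilibrium retains at least $1-1/e\approx63\%$ of the input-weighted mean of each variable, and this fraction is optimal for the class. Near the threshold the guaranteed fraction vanishes like a square root.

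The effect of periodic forcing on averages is studied under the name of gain of entrainment \cite{Sadeghi,Katz,MMa,MMb}. The results we know give its sign, expansions, or exact formulas for particular structures, and we know of no earlier sharp bound valid for a nonlinear class with arbitrary dimension and feedback loops. The constant $e/(e-1)$ is that of the correlation gap of submodular functions \cite{CCPV,ADSY}, from which we borrow one step of the proof. Remarks \ref{rem_sub} and \ref{rem_goe} give the details.

Section 2 collects some inequalities for concave cooperative vector fields. Section 3 describes the systems and proves the bound. Section 4 gives conditions under which stabilization costs nothing. Section 5 constructs the examples that establish optimality, and a discussion closes the paper.

\section{Preliminaries}

\subsection{Notations}

Vector fields and output functions are smooth. We use the following notations:
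\begin{itemize}
\item $x\geq0$ (resp.\ $x\gg0$) means that all entries of the vector or matrix $x$ are non-negative (resp.\ positive), and $\R^n_+=\{x\in\R^n,\ x\geq0\}$.
\item Maxima, absolute values and upper limits of vectors are taken entry by entry. We put $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.
\item $Df$ is the Jacobian matrix of $f$, and $\mathbf e_1=(1,0,\dots,0)$.
\end{itemize}
A matrix is {\it Metzler} if its off-diagonal entries are non-negative. We use the following classical fact \cite{Luenberger}: if $A$ is Metzler and $Av\ll0$ for some $v\gg0$, then $A$ is invertible and $-A^{-1}\geq0$.

\subsection{Concave cooperative vector fields}

\begin{defn}[Concave cooperative field]\label{def_cc}
A vector field $f$ is concave cooperative if $Df(x)$ is Metzler for all $x\geq0$, and $0\leq x\leq x'$ implies $Df(x)\geq Df(x')$.
\end{defn}

Integrating $Df$ along a segment of $\R^n_+$, we see that such a field satisfies
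\begin{equation}\label{kamke}
x\leq x'\ \text{ and }\ x_i=x_i'\quad\Longrightarrow\quad f_i(x)\leq f_i(x').
\end{equation}
Moreover each $f_i$ is concave on every segment of $\R^n_+$ whose endpoints are ordered. In particular,
\begin{equation}\label{tangent}
f(x)\leq f(\xi)+Df(\xi)(x-\xi)\quad\text{if } 0\leq x\leq\xi\ \text{ or }\ 0\leq\xi\leq x.
\end{equation}
For points that are not ordered, we have the following substitute.

\begin{prop}\label{prop_tan}
Let $f$ be concave cooperative, let $x,\xi\geq0$ and $z=(x-\xi)^+$. If $x_i\geq\xi_i$, then $(Df(\xi)z)_i\geq f_i(x)-f_i(\xi)$. If $x_i\leq\xi_i$, then $(Df(\xi)z)_i\geq0$.
\end{prop}

\begin{pf}{Proposition \ref{prop_tan}}
In the first case $f_i(x)\leq f_i(\xi+z)$ by (\ref{kamke}), and (\ref{tangent}) applies to $\xi+z$. In the second case $z_i=0$, $z\geq 0$ and $Df(\xi)$ is Metzler.
\end{pf}

We also need the equilibria obtained by adding a constant inflow. Their uniqueness and stability are in \cite[Theorem 5]{MGB}, see also \cite{Smith}. We include a short proof of the facts that we use.

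\begin{prop}\label{prop_eq}
Let $g$ be concave cooperative, with $g(0)=0$ and $g(x^0)\ll0$ for some $x^0\geq0$. For each $a\gg0$ the equation $g(x)+a=0$ has a unique solution $\xi(a)$ in $\R^n_+$. With $A(a)=Dg(\xi(a))$, we have:
\begin{enumerate}
\item[(i)] $\xi(a)\gg0$, $\ -A(a)\xi(a)\geq a$ and $-A(a)^{-1}\geq0$;
\item[(ii)] if $x\geq0$ and $g(x)+a\geq0$, then $x\leq\xi(a)$;
\item[(iii)] $\xi$ is smooth and non-decreasing, and $D\xi(a)=-A(a)^{-1}$.
\end{enumerate}
\end{prop}

\begin{pf}{Proposition \ref{prop_eq}}
By (\ref{kamke}), $g_i\geq0$ on the face $x_i=0$ of $\R^n_+$. Hence $x^0$ and all solutions are $\gg0$. For $k\geq1$ we have $g(kx^0)\leq kg(x^0)$, so $g(kx^0)+a\ll0$ for large $k$. By (\ref{kamke}) again, $g_i+a_i$ has opposite signs on the faces $x_i=0$ and $x_i=kx^0_i$ of the box $0\leq x\leq kx^0$. The Poincar\'e--Miranda theorem gives a solution.

Let $\xi$ be any solution and $A=Dg(\xi)$. Inequality (\ref{tangent}) at $x=0$ reads $-A\xi\geq a$, which gives (i). If $x\geq 0$ and $g(x)\geq g(\xi)$, Proposition \ref{prop_tan} gives $A(x-\xi)^+\geq0$. Multiplying by $-A^{-1}$ we get $(x-\xi)^+\leq0$. This proves (ii) and uniqueness. Item (iii) follows from the implicit function theorem.
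\end{pf}

\section{Main result}

\subsection{The systems and their regimes}

We consider the systems
\begin{equation}\label{sys}
\dot x=uf(x)+c\,\psi(x),\qquad y=\psi(x),
\end{equation}
with state $x\in\R^n_+$, scalar input $u\geq0$, scalar output $y$ and $c\in\R^n$. Our assumptions are those called H2 in \cite{MGB}.

\begin{hypo}[H]\
\begin{enumerate}
\item $\psi(x)>0$ for $x\gg0$, and $c_i\psi(x)\geq0$ on the face $x_i=0$, for each $i$.
\item $f$ is concave cooperative and $f(0)\geq0$.
\item There is $\beta_m\geq0$ such that $\beta f(0)+c\gg0$ for all $\beta>\beta_m$.
\item For all $\beta>\beta_m$, the equation $\beta f(x)+c=0$ has a solution $x^\star_\beta\gg0$.
\end{enumerate}
\end{hypo}

Under H, for each $\gamma>\beta_m$, the feedback $u=\gamma y$ makes $\xs$ globally asymptotically stable in the interior of $\R^n_+$ \cite[Theorems 1 and 5]{MGB}. This feedback imposes the ratio $u/y=\gamma$ at every instant. We compare it with all the ways of operating the system that achieve this ratio in the long run.

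\begin{defn}[Regime]
A regime of ratio $\gamma$ consists of a locally bounded measurable input $u\geq0$ and a solution $x:[0,\infty)\to\R^n_+$ of (\ref{sys}) such that, as $t\to\infty$,
\[
U(t)=\int_0^tu(\tau)\,d\tau\to\infty,\qquad \frac1{U(t)}\int_0^ty(\tau)\,d\tau\to\frac1\gamma .
\]
The mean of a function $z$ of time is $\av z=\limsup_{t\to\infty}\av z_t$, where
\[
\av z_t=\frac1{U(t)}\int_0^tu(\tau)z(\tau)\,d\tau .
\]
\end{defn}

For a constant input, $\av x_t$ is the ordinary time average. If $u$ is the dilution rate of a reactor, $\av x_t$ is the composition of all the effluent collected up to time $t$. A closed loop trajectory starting in the interior is a regime of ratio $\gamma$ with $\av x=\xs$.

From now on, $\xi(a)$ and $A(a)$ refer to $g=f-f(0)$. Proposition \ref{prop_eq} applies with $x^0=x^\star_\beta$, and
\begin{equation}\label{fxi}
f(\xi(a))=f(0)-a,\qquad \xs=\xi\big(f(0)+c/\gamma\big).
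\end{equation}

\subsection{The bound}

We measure the proximity of $\gamma$ to the threshold by
\[
\sigma=\sqrt{\frac{\beta_m}{\gamma-\beta_m}}\ .
\]

\begin{thm}\label{thm_main}
Let Hypotheses H hold. Every regime of ratio $\gamma>\beta_m$ satisfies $\av x\leq C\,\xs$, where
\[
C=\begin{cases}
\dfrac e{e-1}&\text{if }\ \gamma\geq e\beta_m,\\[2mm]
1+\sigma^2&\text{if }\ 2\beta_m\leq\gamma\leq e\beta_m,\\[1mm]
1+\sigma&\text{if }\ \beta_m<\gamma\leq2\beta_m.
\end{cases}
\]
\end{thm}

The proof compares the regime with a whole family of equilibria. Each comparison is provided by the following Lemma.

\begin{lem}\label{lem_av}
Under H, for every regime of ratio $\gamma$ and every $a\gg0$,
\[
\av{(x-\xi(a))^+}\leq-A(a)^{-1}\left[(f(0)-a)^++\frac{c^+}\gamma\right].
\]
\end{lem}

\begin{pf}{Lemma \ref{lem_av}}
The function $z=(x-\xi(a))^+$ is locally absolutely continuous, and $y\geq0$. We claim that almost everywhere
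\begin{equation}\label{dz}
\dot z\leq uA(a)z+u\,(f(0)-a)^++y\,c^+ .
\end{equation}
Where $z_i>0$, (\ref{fxi}) gives
\[
\dot z_i=u\big[f_i(x)-f_i(\xi(a))\big]+u\big[f_i(0)-a_i\big]+yc_i,
\]
and the first case of Proposition \ref{prop_tan} applies. Almost everywhere on the set $\{z_i=0\}$ we have $\dot z_i=0$, and the second case applies.

Integrating (\ref{dz}), dividing by $U(t)$ and using $z(t)\geq0$, we get
\[
-A(a)\av z_t\leq(f(0)-a)^++c^+/\gamma+o(1).
\]
It remains to multiply by $-A(a)^{-1}\geq0$.
\end{pf}

\begin{pf}{Theorem \ref{thm_main}}
We first treat the case $\gamma\geq2\beta_m$. Let $T=\min(1,\ln(\gamma/\beta_m))$, with $T=1$ if $\beta_m=0$. For $0\leq s<T$, put
\[
a(s)=f(0)+\frac{(1-s)\,c^+-e^s\,c^-}\gamma .
\]
If $c_i\geq0$, then $a_i(s)\geq(1-s)a_i(0)>0$. If $c_i<0$, then $a_i(s)>0$ by H-3, since $\gamma e^{-s}>\beta_m$. So $\zeta(s)=\xi(a(s))$ is defined, and $\zeta(0)=\xs$. The path has been chosen so that
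\[
(f(0)-a(s))^++\frac{c^+}\gamma=\frac{e^sc^-+c^+}\gamma=-a'(s).
\]
Lemma \ref{lem_av} and Proposition \ref{prop_eq}(iii) therefore give
\begin{equation}\label{greedy}
\av x\leq\zeta(s)-\zeta'(s),\qquad 0\leq s<T.
\end{equation}
Multiply by $e^{-s}$ and integrate over $[0,S]$, where $S<T$:
\[
(1-e^{-S})\av x\leq\zeta(0)-e^{-S}\zeta(S)\leq\xs .
\]
Let $S\to T$. Since $e^{-T}=\max(1/e,\beta_m/\gamma)$ and $(1-\beta_m/\gamma)^{-1}=1+\sigma^2$, this proves the first two cases.

We now suppose $\beta_m<\gamma\leq2\beta_m$, that is $\sigma\geq1$. The idea is to move the trajectory a fraction $1/\sigma$ of the way towards a larger one. Some components then stay above $\xs$ at all times, so that for them the terms containing $c$ cancel on average. The other components will be bounded directly.

Write $a=f(0)+c/\gamma$, $\xi=\xs$ and $A=A(a)$. We have $c^+/\gamma\leq a$. If $c_i<0$, H-3 gives $f_i(0)\geq|c_i|/\beta_m$, hence $a_i\geq|c_i|/(\gamma\sigma^2)$. Therefore
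\begin{equation}\label{csmall}
|c|/\gamma\leq\sigma^2a\leq-\sigma^2A\xi .
\end{equation}
Let $\hat a=f(0)+c^+/\gamma\geq a$, and let $\hat\xi\geq\xi$ be the corresponding equilibrium. Since $A(\hat a)\leq A$, we have $-A(\hat a)\xi\geq a\geq c^+/\gamma$. Lemma \ref{lem_av} at $\hat a$ then gives $\av{(x-\hat\xi)^+}\leq\xi$. In other words, $X=\max(x,\hat\xi)$ satisfies
\begin{equation}\label{meanX}
\av X\leq\hat\xi+\xi .
\end{equation}
Moreover, almost everywhere,
\[
\dot X\leq uf(X)+(y+u/\gamma)\,c^+ .
\]
Indeed, where $x_i>\hat\xi_i$, we have $\dot X_i=\dot x_i$ and $f_i(x)\leq f_i(X)$ by (\ref{kamke}). Almost everywhere else, $\dot X_i=0$ and $f_i(X)\geq f_i(\hat\xi)=-c_i^+/\gamma$.

Define $v=(1-1/\sigma)x+X/\sigma$ and $z=(v-\xi)^+$. Since $x\leq X$, each $f_i$ is concave on the segment $[x,X]$, and so
\begin{equation}\label{dv}
\dot v\leq uf(v)+yc+\frac1\sigma\Big(yc^-+\frac u\gamma\,c^+\Big).
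\end{equation}
Let $I=\{i,\ \hat\xi_i\geq\sigma\xi_i\}$. For $i\in I$ we have $v_i\geq\hat\xi_i/\sigma\geq\xi_i$ at all times, so Proposition \ref{prop_tan} gives $f_i(v)\leq(Az)_i-c_i/\gamma$. Insert this in (\ref{dv}), integrate and divide by $U(t)$. The contribution of $(y-u/\gamma)c_i$ tends to zero, and $v_i(t)\geq 0$. With (\ref{csmall}) we obtain
\begin{equation}\label{inI}
-(A\av z_t)_i\leq\frac{|c_i|}{\gamma\sigma}+o(1)\leq-\sigma(A\xi)_i+o(1),\qquad i\in I.
\end{equation}
For the other indices, we use $z\leq X-\xi$ and (\ref{meanX}):
\begin{equation}\label{outI}
\av{z_i}_t\leq\hat\xi_i+o(1)\leq\sigma\xi_i+o(1),\qquad i\notin I.
\end{equation}

We conclude with a maximum principle. Let $\lambda(t)=\max_j\av{z_j}_t/\xi_j$, attained at an index $i$. If $i\notin I$, then $\lambda(t)\leq\sigma+o(1)$ by (\ref{outI}). If $i\in I$, then $(A\av z_t)_i\leq\lambda(t)(A\xi)_i$ because $A$ is Metzler. Since $A\xi\ll0$, (\ref{inI}) gives $\lambda(t)\leq\sigma+o(1)$ again. Thus $\av z\leq\sigma\xi$, and $x\leq v\leq\xi+z$ yields $\av x\leq(1+\sigma)\xi$.
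\end{pf}

The first part of the proof does not require the forcing to be scalar. It gives the following bound on the gain of entrainment.

\begin{cor}\label{cor}
Let $g$ be concave cooperative with $g(0)=0$. Let $b:[0,\infty)\to\R^n_+$ be locally integrable, with $\frac1t\int_0^tb\to\bar b\gg0$, and suppose that $g(x^\star)+\bar b=0$ for some $x^\star\geq0$. Then every solution $x:[0,\infty)\to\R^n_+$ of $\dot x=g(x)+b(t)$ satisfies
\[
\limsup_{t\to\infty}\frac1t\int_0^tx(\tau)\,d\tau\leq\frac e{e-1}\,x^\star .
\]
\end{cor}

\begin{pf}{Corollary \ref{cor}}
Proposition \ref{prop_eq} applies with $x^0=x^\star$. The proof of (\ref{dz}) now gives $\dot z\leq A(a)z+b$. Hence, with $u=1$, we have $\av x\leq\xi(a)-A(a)^{-1}\bar b$ for all $a\gg0$. Along $a(s)=(1-s)\bar b$ this is (\ref{greedy}) with $T=1$.
\end{pf}

\begin{rem}\label{rem_sub}
Functions with an entrywise decreasing gradient are called DR-submodular in optimization \cite{Bian}. The passage from an inequality of the form (\ref{greedy}) to the factor $1-1/e$ is the argument of C\u alinescu, Chekuri, P\'al and Vondr\'ak \cite{CCPV}, which underlies the correlation gap of Agrawal, Ding, Saberi and Ye \cite{ADSY}. Exponential paths similar to ours occur in \cite{FNS}. These works concern a given increasing function of a set or of a vector. Here that function is replaced by the long-run response of a differential system, and (\ref{greedy}) comes from Lemma \ref{lem_av}. This is why the factor is paid only once, however many nonlinear stages and loops the system contains. Submodularity has been transferred from local rules to a whole dynamics in other problems, namely the spread of influence in networks \cite{MR} and the choice of binary parameters in differential equations \cite{Yang}.
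\end{rem}

\subsection{Comments on the constant}

Regimes form a large class, and one might expect a better bound for the oscillations that the system produces by itself under a constant input. The next Theorem, proved in Section \ref{sec_ex}, shows that these are already enough to make Theorem \ref{thm_main} essentially optimal.

\begin{thm}\label{thm_sharp}
Let $\sigma_0\geq0$ and
\[
G<\max\left(\frac e{e-1},\ \frac{(1+\sigma_0)^2}{1+2\sigma_0}\right).
\]
There are a dimension $n$ and a system (\ref{sys}) satisfying H which, for $u=1$, has an attracting limit cycle in the interior of $\R^n_+$, of ratio $\gamma>\beta_m$, such that
\[
\sigma\leq\sigma_0,\qquad\gamma\psi(\xs)=1,\qquad\av{x_n}>G\,x^\star_{\gamma,n}.
\]
If $G<e/(e-1)$, one can take $c\geq0$ and $\beta_m=0$.
\end{thm}

The equality $\gamma\psi(\xs)=1$ means that the stabilized equilibrium has the same input and the same mean output as the cycle. Thus $e/(e-1)$ is optimal in Theorem \ref{thm_main}. It is also optimal in Corollary \ref{cor}, as one sees by taking $b=f(0)+cy$ along the cycle. Since $(1+\sigma)^2/(1+2\sigma)>(1+\sigma)/2$, the other two constants of Theorem \ref{thm_main} are optimal within a factor two.

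\begin{rem}\label{rem_time}
With a variable input, a gain does not require a special $\psi$. Let $w>0$ be smooth and $1$-periodic, and let $p\gg0$ be a $1$-periodic solution of
\begin{equation}\label{forced}
\dot p=f(p)+c\,w(t).
\end{equation}
For any $\psi$ satisfying H-1, solve $\dot U=\psi(p(U))/w(U)$ with $U(0)=0$. Then $u=\dot U$ and $x=p(U)$ form a regime with $1/\gamma=\int_0^1w$ and $\av x=\int_0^1p$. Its input $u=y/w(U)$ is computed from the measured output alone.
\end{rem}

\section{Sufficient conditions for stabilization at no cost}

\begin{thm}\label{thm_free}
Let Hypotheses H hold and consider a regime of ratio $\gamma>\beta_m$. Then $\av x\leq\xs$ in each of the following cases:
\begin{enumerate}
\item[(i)] every $f_i$ is concave on $\R^n_+$ in the usual sense (this always holds if $n=1$);
\item[(ii)] $n=2$, the trajectory is bounded, and $c\geq0$ or $c\leq0$.
\end{enumerate}
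\end{thm}

\begin{pf}{Theorem \ref{thm_free}}
In case (i), Jensen's inequality and the integral of (\ref{sys}) give
\[
f(\av x_t)\geq\av{f(x)}_t\geq-c/\gamma+o(1).
\]
We conclude by Proposition \ref{prop_eq}(ii) and the continuity of $a\mapsto\xi(a)$.

We turn to case (ii). If $c=0$, Lemma \ref{lem_av} with $a=f(0)$ suffices, so let $c\neq0$. Put $\xi=\xs$, $A=Df(\xi)$ and $F=f+c/\gamma$, so that $F(\xi)=0$. Fix $i$. Choose times $t_k\to\infty$ such that $\av{x_i}_{t_k}\to\av{x_i}$ and such that the probability measures $\varphi\mapsto\av{\varphi(x)}_{t_k}$ converge weakly. Let $Z$ be a random vector with the limit law. It is bounded, $\E Z_i=\av{x_i}$, and integrating (\ref{sys}) gives $\E F(Z)=0$.

The linear form $\ell(x)=c_2x_1-c_1x_2$ has kernel $\R c$. For every $C^1$ function $Q$,
\[
\frac d{dt}Q(\ell(x))=u\,Q'(\ell(x))\,\ell(F(x)),
\]
whence $\E[Q'(\ell(Z))\,\ell(F(Z))]=0$. Since $Q'$ is an arbitrary continuous function, the conditional expectation $V=\E[F(Z)\,|\,\ell(Z)]$ satisfies $\ell(V)=0$. So, almost surely, $V$ is a multiple of $c$, and either $V\geq0$ or $V\leq0$.

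Let $M=\E[Z\,|\,\ell(Z)]$. Any two points of a level line of $\ell$ are ordered, so the components of $F$ are concave on the part of this line that lies in $\R^2_+$. Hence $V\leq F(M)$. We claim that
\begin{equation}\label{claim}
M-\xi\leq A^{-1}V .
\end{equation}
If $V\geq0$, then $F(M)\geq0$, so $M\leq\xi$ by Proposition \ref{prop_eq}(ii), and (\ref{tangent}) gives $V\leq A(M-\xi)$. If $V\leq0$, Proposition \ref{prop_tan} gives $V\leq A(M-\xi)^+$. In both cases, multiplication by $-A^{-1}$ yields (\ref{claim}). Taking expectations and using $\E V=0$, we get $\E Z\leq\xi$.
\end{pf}

\begin{rem}\label{rem_goe}
Case (i) is the classical use of Jensen's inequality, and it covers the three examples of \cite{MGB}. Massas and Margaliot obtain sign results of this kind, together with exact formulas and second order expansions, for linear systems with a nonlinear output \cite{MMa} and for cascades of scalar filters \cite{MMb}. The latter paper lists bounds on the gain among its topics for further research. Absence of gain is also known for a linear system with a bottleneck entrance \cite{Sadeghi,Katriel} and for the ribosome flow model \cite{MMc}. Scalar systems are treated in \cite{Bayen}, and small inputs for bilinear systems in \cite{Katz}. In case (ii) the $f_i$ need not be concave and the two variables may act on each other. Example 3 below shows that neither $n=2$ nor the sign condition can be dropped.
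\end{rem}

\section{Extremal examples}\label{sec_ex}

\subsection{Preliminary result}

We will construct periodic solutions of (\ref{forced}), and then choose $\psi$ so that they become limit cycles. Call a smooth $1$-periodic function {\it unimodal} if its derivative has exactly two zeros per period.

\begin{lem}\label{lem_cycle}
Let $f$ and $c=c_1\mathbf e_1\neq0$ satisfy H-2, H-3 and H-4. Suppose that $f_2=\kappa(x_1-x_2)+\eta$ with constants $\kappa,\eta>0$, and that for $k\geq3$ the function $f_k$ depends only on $x_1,\dots,x_k$, with $\partial f_k/\partial x_k<0$ on $\R^n_+$. Let $p\gg0$ and $w>0$ be smooth, $1$-periodic and satisfy (\ref{forced}), with $p_1$ unimodal. Then:
\begin{enumerate}
\item[(i)] $p_2$ is unimodal, and $\dot p_1$, $\dot p_2$ have no common zero;
\item[(ii)] if $\gamma=1/\int_0^1w$ exceeds $\beta_m$ and $\xs$ is not on the orbit of $p$, there is a smooth $\psi$ satisfying H-1 such that $\psi(p)=w$, $\gamma\psi(\xs)=1$, and $p$ is an attracting limit cycle of (\ref{sys}) with $u=1$.
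\end{enumerate}
\end{lem}

\begin{pf}{Lemma \ref{lem_cycle}}
The zeros of $\dot p_1$ cut the circle $\R/\mathbb Z$ into two closed arcs. Since $\frac d{dt}(e^{\kappa t}\dot p_2)=\kappa e^{\kappa t}\dot p_1$, each arc contains at most one zero of $\dot p_2$. But $\dot p_2$ has at least two zeros on the circle. So it has exactly two, and neither is a common endpoint of the arcs. This proves (i).

By (i), $(p_1,p_2)$ is an immersion of the circle in the plane. It is injective, because its value determines $p_2$ and $\dot p_2$, and $p_2$ is strictly monotone on each of the arcs $\{\dot p_2\geq0\}$ and $\{\dot p_2\leq0\}$. Its image $\Gamma$ is thus a smooth simple closed curve, and there is a smooth $\phi:\R^2\to\R$ with $\phi(p_1,p_2)=\dot p_1$. Then $\Gamma$ is a periodic orbit of
\begin{equation}\label{planar}
\dot x_1=\phi(x_1,x_2),\qquad\dot x_2=\kappa(x_1-x_2)+\eta,
\end{equation}
with nontrivial Floquet multiplier $\exp\int_0^1(\partial_1\phi(p_1,p_2)-\kappa)\,dt$. Let $d$ be a smooth function equal, near $\Gamma$, to the signed distance to $\Gamma$. Replacing $\phi$ by $\phi-L\,d\,\partial_1d$ leaves its values on $\Gamma$ unchanged and lowers $\partial_1\phi$ there by $L(\partial_1d)^2$, which is not identically zero. For a large constant $L$ the multiplier is less than one.

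Put $\psi_0=(\phi-f_1)/c_1$, so that $\psi_0(p)=w>0$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ near the orbit of $p$, with compact support in the open set $\{x\gg0,\ \psi_0(x)>0,\ x\neq\xs\}$. Define
\[
\psi=\chi\,\psi_0+\frac{1-\chi}\gamma\,\prod_{i=1}^n\frac{x_i}{x^\star_{\gamma,i}}\ .
\]
This function is positive inside the orthant, vanishes on its boundary, and equals $1/\gamma$ at $\xs$. Near the orbit, the first two equations of (\ref{sys}) with $u=1$ are (\ref{planar}). The variational equation is therefore block triangular, and the remaining multipliers are $\exp\int_0^1\partial_kf_k(p)\,dt<1$ for $k\geq3$.
\end{pf}

\subsection{A delay line with redundant activators}

For $0<\eta<1/2$, fix a smooth, concave, non-decreasing function $\theta\leq1$ on $\R$ with $\theta(s)=s$ for $s\leq1-\eta$. For $N\geq2$, let
\[
\Omega(s_1,\dots,s_N)=1-\prod_{j=1}^N\big(1-\theta(s_j)\big).
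\]
This is the rate of a reaction that any one of $N$ independent activators can switch on. Its gradient is non-negative and non-increasing, and $0\leq\theta(s_j)\leq\Omega\leq1$ on $\R^N_+$. Up to the function $\theta$, it is the standard extremal example for the correlation gap \cite{ADSY}. Activators that take turns keep the reaction on, whereas constant activators with the same means are partly redundant. We make them take turns by sending a pulse along a linear chain, the usual approximation of a delay \cite{MacDonald}.

Let $m\geq3$ be an integer, and put $\eta=1/m$, $\kappa=Nm$, $n=(N-1)m+2$ and
\[
\omega(x)=\Omega\big(x_1,x_{1+m},\dots,x_{1+(N-1)m}\big).
\]
In Examples 1 and 2, $c$ is a multiple of $\mathbf e_1$ and
\[
f_k=\kappa(x_{k-1}-x_k)+\eta\quad(2\leq k\leq n-1),\qquad f_n=\omega(x)-x_n+\eta .
\]
Only $f_1$ and $c_1$ remain to be chosen. All limits below are taken as $m\to\infty$ with $N$ fixed.

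An equilibrium $x^\star$ is determined by its first coordinate, since $x^\star_k=x^\star_1+(k-1)\eta/\kappa$ for $k<n$ and $x^\star_n=\omega(x^\star)+\eta$. In particular,
\begin{equation}\label{static}
x^\star_1\to q\in[0,1)\quad\Longrightarrow\quad x^\star_n\to1-(1-q)^N .
\end{equation}

For the periodic solution, we prescribe
\begin{equation}\label{pulse}
p_1(t)=\eta+\frac{1-2\eta}{1+\exp\big(m\,[\cos(\pi/N)-\cos(2\pi t-\pi/N)]\big)} .
\end{equation}
This function is unimodal, takes its values in $[\eta,1-\eta]$, and tends in $L^1(\R/\mathbb Z)$ to the indicator $J$ of $[0,1/N]$. Let $p_2,\dots,p_n$ be the $1$-periodic solutions of the successive linear equations $\dot p_k=f_k(p)$. They are positive, and for $0\leq j\leq N-1$,
\[
p_{1+jm}(t)=\E\,p_1(t-S_j)+j\eta/N,
\]
where $S_j$ is a sum of $jm$ independent exponential variables of rate $\kappa$. The mean of $S_j$ is $j/N$ and its variance is at most $1/m$. Hence
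\[
\|p_{1+jm}-J(\cdot-j/N)\|_{L^1}\leq\|p_1-J\|_{L^1}+2/\sqrt m+\eta\to0 .
\]
The $N$ translated intervals cover the circle, and $\min(p_{1+jm},1-\eta)\leq\omega(p)\leq1$ for every $j$. Therefore
\begin{equation}\label{dynamic}
\int_0^1\omega(p)\,dt\to1,\qquad\int_0^1p_n\,dt=\int_0^1\omega(p)\,dt+\eta\to1 .
\end{equation}
The proof of Lemma \ref{lem_cycle}(i), applied to $(p_1,p_2)$ and then to $(p_2,p_3)$, shows that $f_2(p)$ and $f_3(p)$ never vanish together. So no $\xs$ lies on the orbit of $p$. Finally, for each $m$, fix a number $K>2\max|\dot p_1|/\eta$.

\medskip\noindent{\bf Example 1} (The constant $e/(e-1)$)\\
Take $f_1=-Kx_1$ and $c=K\mathbf e_1$. Then H-2, H-3 and H-4 hold with $\beta_m=0$ and $x^\star_{\beta,1}=1/\beta$. Equation (\ref{forced}) holds with $w=p_1+\dot p_1/K>0$, and Lemma \ref{lem_cycle} turns $p$ into an attracting limit cycle. Its ratio satisfies $x^\star_{\gamma,1}=1/\gamma=\int_0^1p_1\to1/N$. By (\ref{static}) and (\ref{dynamic}),
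\[
\frac{\av{x_n}}{x^\star_{\gamma,n}}\to\frac1{1-(1-1/N)^N}.
\]
The right-hand side tends to $e/(e-1)$ as $N\to\infty$.

\medskip\noindent{\bf Example 2} (The square root law)\\
We now let $\psi$ consume the first variable, and we feed $\omega$ back to that variable. Given $\sigma_1>1$, define $\alpha\in(0,1/2)$ by $1-2\alpha=1/\sigma_1^2$. Take $N=2$ and
\[
f_1=K\big(1-\alpha+\alpha\,\omega(x)-x_1\big),\qquad c=-K\mathbf e_1 .
\]
H-2 holds, and H-3 holds with $\beta_m=1/(1-\alpha)<2$. The first coordinate of $x^\star_\beta$ must solve
\begin{equation}\label{fixed}
x_1=1-\alpha-1/\beta+\alpha\,\Omega(x_1,x_1+\eta/2).
\end{equation}
For $\beta>\beta_m$ and $x_1\geq0$, the right-hand side lies in $(0,1-1/\beta]$. So (\ref{fixed}) has a solution in that interval, and H-4 holds.

Equation (\ref{forced}) holds with $w=1-\alpha+\alpha\,\omega(p)-p_1-\dot p_1/K$. Since $\omega(p)\geq\theta(p_1)=p_1$,
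\[
w\geq(1-\alpha)(1-p_1)-|\dot p_1|/K\geq\eta/2-|\dot p_1|/K>0 .
\]
By (\ref{dynamic}), $1/\gamma=\int_0^1w\to1/2$. So for large $m$ we have $\gamma>\beta_m$, Lemma \ref{lem_cycle} applies, and
\[
\sigma^2\to\frac{\beta_m}{2-\beta_m}=\frac1{1-2\alpha}=\sigma_1^2 .
\]
By (\ref{fixed}), any limit point $q$ of $x^\star_{\gamma,1}$ lies in $[0,1/2]$ and satisfies $q=1/2-\alpha(1-q)^2$. This can be written $q^2=(1-2\alpha)(1-q)^2$, so $q=1/(1+\sigma_1)$. By (\ref{static}) and (\ref{dynamic}),
\[
\frac{\av{x_n}}{x^\star_{\gamma,n}}\to\frac1{2q-q^2}=\frac{(1+\sigma_1)^2}{1+2\sigma_1}.
\]

\begin{pf}{Theorem \ref{thm_sharp}}
If $G<e/(e-1)$, use Example 1, with $N$ large and then $m$ large. Otherwise $(1+\sigma_0)^2/(1+2\sigma_0)>G>4/3$, so $\sigma_0>1$. Choose $\sigma_1\in(1,\sigma_0)$ with $(1+\sigma_1)^2/(1+2\sigma_1)>G$, and use Example 2 with $m$ large.
\end{pf}

\begin{rem}
The stabilization theorem of \cite{MGB} also holds under weaker hypotheses, called H1 there, in which concavity and cooperativity are replaced by the global stability of $\dot x=\beta f(x)+c$. These allow no bound. The system with $f=(-Kx_1,\ x_1^2-x_2+\eta)$, $c=K\mathbf e_1$ and $\psi=1$ satisfies them with $\beta_m=0$. By Remark \ref{rem_time}, the pulse (\ref{pulse}) gives a regime with $\av{x_2}\to1/N$, whereas $x^\star_{\gamma,2}\to1/N^2$.
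\end{rem}

\subsection{Small dimensions}

{\bf Example 3} (The limits of Theorem \ref{thm_free})\\
Take $\eta=1/10$ and $N=2$ in the definition of $\Omega$. For small $\varepsilon>0$, let
\[
f=\big(-x_1,\ \ x_1-x_2+\eta,\ \ x_2-x_3+\eta+\varepsilon\,\Omega(x_1,x_3)\big),\qquad c=\mathbf e_1 .
\]
H-2 and H-3 hold with $\beta_m=0$, and H-4 holds because $\Omega$ is bounded. Let $p_1=\frac1{10}+\frac1{100}\sin2\pi t$. Then $w=p_1+\dot p_1>0$ and $\gamma=10$. The periodic response $p_2$ is a non-constant sinusoid of mean $x^\star_{\gamma,2}=1/5$. Its derivative does not vanish when it crosses this value, so $\xs$ is not on the orbit.

For $x_1,x_3\leq9/10$ we have $\Omega=x_1+x_3-x_1x_3$, and the third equation is linear in $x_3$. Its periodic solution $p_3$ and its equilibrium depend continuously on $\varepsilon$, and lie in $(0,9/10)$ for small $\varepsilon$. Averaging this equation and subtracting the equilibrium relation gives
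\begin{equation}\label{cov}
\Big(1-\frac{9\varepsilon}{10}\Big)\Big(\int_0^1p_3\,dt-x^\star_{\gamma,3}\Big)=-\varepsilon\int_0^1\Big(p_1-\frac1{10}\Big)p_3\,dt .
\end{equation}
At $\varepsilon=0$ the last integral equals $\frac12\,10^{-4}(1-4\pi^2)/(1+4\pi^2)^2<0$. So for small $\varepsilon>0$, Lemma \ref{lem_cycle} gives an attracting limit cycle with $n=3$, $c\geq0$ and $\av{x_3}>x^\star_{\gamma,3}$.

In the plane, take $f=(-x_1,\ \frac12-x_2+\varepsilon\,\Omega(x_1,x_2))$, $c=(1,-1)$ and $\psi=x_2$. Then H holds with $\beta_m=2$. With the same $p_1$ and $w$, identity (\ref{cov}) holds with the index $2$ in place of $3$. At $\varepsilon=0$ we have $p_2=\frac12-p_1$, so the integral is again negative. For small $\varepsilon>0$, Remark \ref{rem_time} gives a bounded regime of ratio $10$ with $\av{x_2}>x^\star_{\gamma,2}$.

\section{Discussion}

The equilibrium $\xs$ is computed from $f$ and $c$ alone. Under Hypotheses H, Theorem \ref{thm_main} therefore bounds the mean state of every regime of ratio $\gamma>\beta_m$, including a chaotic one, without a model of $\psi$ and without any information on the attractor. The proportional feedback thus comes with a performance guarantee that needs no more knowledge than its stability does. The guarantee is one-sided: it concerns variables that one wishes to be large, such as products or biomass.

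When no entry of $c$ is negative, one can take $\beta_m=0$, by Proposition \ref{prop_eq}, and the factor $e/(e-1)$ holds for all gains. When the unknown reaction consumes some variable, the same factor holds for $\gamma\geq e\beta_m$. Example 2 shows that some margin above $\beta_m$ is necessary, although stability requires none.

Two constants remain undetermined. For $\beta_m<\gamma<e\beta_m$ our upper and lower bounds differ, by less than a factor two, and we do not know the smallest $\gamma/\beta_m$ for which $e/(e-1)$ is still valid. Also, Examples 1 and 2 use long chains, and we do not know the optimal constant in a fixed dimension $n\geq3$, or for $n=2$ when $c$ has entries of both signs.

\end{document}
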